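\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limit reachable sets of closed strings and quasicrystals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

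\begin{abstract}
For a homogeneous closed string under a bounded point load, the rescaled reachable sets approach a limit set with relative error $O(1/T)$, and this determines the minimum time asymptotically. Among all symmetric mass distributions that are not purely singular, we find those for which the relative error tends to zero. This happens exactly when the sums and differences of the eigenfrequencies of the even modes form a uniformly discrete set, that is, when these frequencies lie in a Meyer quasicrystal. For every other such string there are arbitrarily distant states for which doubling the oscillation and quadrupling the mean displacement multiplies the minimum time by more than $2.001$. A positive piecewise smooth density satisfies the criterion only if its spectrum is eventually periodic. Aperiodic examples nevertheless exist: every real number field of degree $r\ge2$ gives a string with relative error $T^{-2/r+o(1)}$, and quadratic fields give $O(1/T)$.

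\medskip\noindent
\textsc{Keywords}: reachable sets, minimum time, Krein string, Meyer sets

\medskip\noindent
\textsc{MSC 2020:} 93B03, 42A75, 52C23.
\end{abstract}

\section{Introduction}

Consider a closed string of variable mass, driven at one point:
\begin{equation}\label{eq:string}
 m\,h_{tt}-h_{xx}=u(t)\delta(x),\qquad |u|\le1 .
\end{equation}
The displacement $h$ is even and $2\pi$-periodic in $x$. The mass $m$ is an even finite nonnegative measure on the circle, and we always assume that its absolutely continuous part $m'(x)\D x$ is not zero. We are interested in the least time needed to take the string from rest to a distant state.

We work in modal coordinates. Let $0=\omega_0<\omega_1<\dots$ be the frequencies of the even modes, so that $-e_n''=\omega_n^2e_nm$ and $e_n(0)=1$. The set $\Lambda=\{\pm\omega_n\}$ is called the spectrum. It has positive density by Krein's formula \cite[\S11]{KK}:
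\begin{equation}\label{eq:krein}
 \lim_{n\to\infty}\frac n{\omega_n}=\frac1\pi\int_0^\pi\sqrt{m'(x)}\D x .
\end{equation}
Put $q_n=\int he_n\D m$, $z_{\pm\omega_n}=\dot q_n\pm i\omega_nq_n$ and $f=q_0$. Then \eqref{eq:string} becomes
\begin{equation}\label{eq:modes}
 \dot z_\lambda=i\lambda z_\lambda+u\quad(\lambda\in\Lambda),\qquad \dot f=z_0 .
\end{equation}
Let $D(T)$ be the set of states $(z,f)$ reachable from zero in time $T$, and let
\[
 T(z,f)=\inf\{T:(z,f)\in D(T)\}\in[0,\infty].
\]

\subsection{General strategy}

Asymptotic control theory replaces $D(T)$ by a rescaled copy of a single limit set. Fedorov and Ovseevich applied it to finitely many oscillators \cite{FO1} and to the homogeneous string, for which $\Lambda=\Z$ \cite{FO2}. For that string Lokutsievskiy and Ovseevich \cite{LO} proved that
\begin{equation}\label{eq:shape}
 (1-\eps)D_\infty\subset C(T)D(T)\subset(1+\eps)D_\infty,
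 \qquad C(T)(z,f)=(z/T,f/T^2),
\end{equation}
with $\eps=O(1/T)$. They deduced that $T(z,f)$ is equivalent at infinity to an explicit asymptotic Bellman function, and they left open how far the method extends.

For any string, the support functions of $C(T)D(T)$ converge pointwise. In finite dimensions such convergence implies \eqref{eq:shape} with $\eps\to0$, but in infinite dimensions it need not. We therefore ask: \emph{for which mass distributions does \eqref{eq:shape} hold with $\eps\to0$, and how fast can $\eps$ decay?}

The proof in \cite{LO} uses the periodicity of the free oscillations. We show that the precise requirement is weaker: the set $\Lambda+\Lambda$ must be \emph{uniformly discrete}, which means that the distances between its distinct points are bounded below. For a symmetric set with bounded gaps, this is one of the equivalent definitions of a Meyer quasicrystal \cite{M72,La96}.

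In dual form, \eqref{eq:shape} compares local and global $L_1$ means of trigonometric sums with frequencies in $\Lambda$. Comparisons up to a constant factor were studied by Kahane \cite{Ka} for the uniform norm and by Meyer \cite{M72,M74,M20} for the uniform and $L_p$ norms. Here the factor has to tend to $1$. Our sufficiency proof uses Meyer's idea of applying Bernstein's inequality in an auxiliary ``internal'' variable, and its qualitative content is close to his theory of harmonious sets. To our knowledge, the converse, the rates of convergence and the consequences for the minimum time are new.

\subsection{Outline}

We prove three theorems. Theorem~\ref{thm:criterion} is the criterion stated above. It also shows that when the criterion fails, $T(z,f)$ is not equivalent at infinity to any function homogeneous under the scaling $C(T)$. Theorem~\ref{thm:rank} bounds the error in \eqref{eq:shape} from below in terms of an arithmetic rank of the spectrum. Theorem~\ref{thm:fields} finds the error, up to a logarithmic factor, for strings associated with number fields. The argument is arranged as follows.
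\begin{enumerate}
\item Section~\ref{sec:support} introduces the limit set and the asymptotic Bellman function of an arbitrary string.
\item Section~\ref{sec:structure} constructs the internal variable when $\Lambda+\Lambda$ is uniformly discrete.
\item Section~\ref{sec:limit} estimates the error in \eqref{eq:shape} from above. Convexity makes the estimate quadratic in the internal variable.
\item Section~\ref{sec:time} proves the criterion and specializes it to piecewise smooth densities.
\item Sections~\ref{sec:rank} and~\ref{sec:fields} contain the lower estimates and the aperiodic examples.
\end{enumerate}
Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the string and on auxiliary objects fixed once for that string.

\section{Support functions and the limit reachable set}\label{sec:support}

The phase space consists of all pairs $(z,f)$ with $z_{-\lambda}=\bar z_\lambda$ and $f\in\R$, with the topology of coordinatewise convergence. Let $\PP$ be the space of real trigonometric polynomials $\Phi(t)=\sum_{\lambda\in\Lambda}a_\lambda e^{i\lambda t}$. It contains the constants and is invariant under shifts and reflections. The continuous linear functionals on the phase space are $\sum a_\lambda z_\lambda+\phi f$, where $(\Phi,\phi)\in\PP\times\R$.

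By \eqref{eq:modes}, the state reached at time $T$ is
\[
 z_\lambda=\int_0^Te^{i\lambda t}u(T-t)\D t,\qquad f=\int_0^Tt\,u(T-t)\D t .
\]
Thus $D(T)$ is convex and compact, being a weak$^*$ continuous linear image of the unit ball of $L_\infty$. It increases with $T$, and the support function of $C(T)D(T)$ is
\[
 s_T(\Phi,\phi)=\frac1T\int_0^T|\Phi(t)+\phi t/T|\D t .
\]

Let $\Gamma\subset\R$ be the group generated by $\Lambda$, and let $\G$ be the compact group of all its characters $\theta$. The characters $\theta_t(\gamma)=e^{i\gamma t}$ are equidistributed in $\G$: for continuous $Q$, the time mean of $Q(\theta_t)$ equals the Haar integral of $Q$. We write $\av{Q}$ for both, and identify $\Phi\in\PP$ with the function $\sum a_\lambda\theta(\lambda)$ on $\G$.

\begin{proposition}
For fixed $(\Phi,\phi)$ we have
\[
 \lim_{T\to\infty}s_T(\Phi,\phi)=s_\infty(\Phi,\phi):=\int_0^1\av{|\Phi+\phi\tau|}\D\tau .
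\]
This is the support function of the compact convex set $D_\infty$ of all $(z,f)$ for which there is a real $V\in L_\infty(\G)$ with
\begin{equation}\label{eq:Dinfty}
 z_\lambda=\av{V\theta(\lambda)}\quad(\lambda\in\Lambda),\qquad
 \|V\|_\infty\le1,\qquad |4f-2z_0|+\av{V^2}\le1 .
\end{equation}
\end{proposition}

\begin{proof}
To get the limit, split $[0,T]$ into a large fixed number of equal parts and freeze $t/T$ on each. Next, $s_\infty$ is the support function of the compact convex set of all pairs
\[
 z_\lambda=\int_0^1\av{v\,\theta(\lambda)}\D\tau,\qquad f=\int_0^1\tau\av{v}\D\tau,\qquad |v(\tau,\theta)|\le1 .
\]
Put $V=\int_0^1v\D\tau$. For a given value of $V$, the extreme values of $\int_0^1(\tau-\frac12)v\D\tau$ are $\pm(1-V^2)/4$. They are attained by functions of the form $\pm\sign(\tau-\tau_0)$. Integrating over $\G$ and taking convex combinations gives \eqref{eq:Dinfty}.
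\end{proof}

Put $\tilde D(T)=C(T)^{-1}D_\infty$ and define the asymptotic Bellman function by
\[
 \T(z,f)=\inf\{T>0:(z,f)\in\tilde D(T)\} .
\]
Clearly $\T(2z,4f)=2\T(z,f)$. For $\Lambda=\Z$ the function $V$ is determined by $z$, and \eqref{eq:Dinfty} is the formula of \cite{LO} in another normalization. We measure the error by
\[
 \eps(T)=\sup_{(\Phi,\phi)\ne0}\left|\frac{s_T(\Phi,\phi)}{s_\infty(\Phi,\phi)}-1\right|,\qquad
 \eps_0(T)=\sup_{\Phi\ne0}\left|\frac{s_T(\Phi,0)}{s_\infty(\Phi,0)}-1\right| .
\]
By the separation theorem, \eqref{eq:shape} holds for a given $\eps\in[0,1)$ exactly when $\eps(T)\le\eps$. The quantity $\eps_0(T)\le\eps(T)$ plays the same role when the final position $f$ is left free.

\begin{lemma}\label{lm:growth}
We have $\av{|\Phi|}+|\phi|\le7s_\infty(\Phi,\phi)$. If $0<\delta\le1$, then $\tilde D((1+\delta)T)\supset(1+\delta^2/7)\tilde D(T)$.
\end{lemma}

\begin{proof}
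The integral $\int_0^1|a+b\tau|\D\tau$ is at least $|b|/4$ and at least $|a+b/2|$. Hence it is at least $(|a|+|b|)/7$, which gives the first claim. After a change of variable, the same inequality gives
\[
 \int_1^{1+\delta}|a+b\tau|\D\tau\ge\frac\delta7\big(|a+b|+\delta|b|\big)\ge\frac{\delta^2}7\int_0^1|a+b\tau|\D\tau .
\]
This implies the second claim, since the support function of $\tilde D(T)$ is $\int_0^T\av{|\Phi+\phi\tau|}\D\tau$.
\end{proof}

\section{Arithmetic structure of the spectrum}\label{sec:structure}

We write $k\Lambda$ for the set of sums of $k$ elements of $\Lambda$. For sets with bounded gaps, the next lemma is due to Meyer and Lagarias \cite{M72,La96,La99}. We only know that $\Lambda$ has positive density, so we include a proof. It uses the Pl\"unnecke--Ruzsa inequality in the same way as \cite{Ko}.

\begin{lemma}\label{lm:star}
Let $2\Lambda$ be uniformly discrete. Then $\Gamma$ is finitely generated, and there is a homomorphism $\gamma\mapsto\gamma^*$ from $\Gamma$ to some $\R^d$ such that $|\lambda^*|\le1$ on $\Lambda$ and the pairs $(\gamma,\gamma^*)$ form a discrete subgroup of $\R\times\R^d$.
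\end{lemma}

\begin{proof}
Let $b>0$ be a lower bound for the gaps of $2\Lambda\supset\Lambda$, and put $A_R=\Lambda\cap[-R,R]$. By \eqref{eq:krein}, there is $c$ such that $\#(2A_R)\le c\,\#A_R$ for large $R$. The Pl\"unnecke--Ruzsa inequality \cite[Ch.~6]{TV} then gives $\#(kA_R)\le c^k\#A_R$.

Suppose that $x_1,\dots,x_J\in k\Lambda$ are distinct and lie in an interval shorter than $b$. The sets $x_j+A_R$ are disjoint, and for large $R$ they lie in $(k+1)A_R$. Hence $J\le c^{k+1}$, so every $k\Lambda$ is locally finite.

Choose a maximal family of disjoint sets of the form $t_j+\Lambda+(0,b)$. It is finite by \eqref{eq:krein}. By maximality, every $t\in\R$ lies in some $t_j+2\Lambda+(-b,b)$. Thus there is a map $p:\R\to2\Lambda$ with $p(t)-t$ bounded, and we may take $p(\lambda)=\lambda$ on $\Lambda$.

The numbers $p(t+t')-p(t)-p(t')$ are bounded and belong to $6\Lambda$, so they form a finite set. Together with the finite set $p([-1,1])$ they generate all values of $p$, and hence $\Gamma$. Fix an isomorphism $a:\Gamma\to\Z^d$ and put $q=a\circ p$. The vector $q(t+t')-q(t)-q(t')$ is bounded. Therefore $\lim_{j\to\infty}2^{-j}q(2^jt)$ exists, is additive, and stays within a bounded distance of $q(t)$. This limit is bounded on $[-1,1]$, so it equals $tv$ for some $v\in\R^d$.

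Put $\gamma^*=c'(a(\gamma)-\gamma v)$. For small $c'>0$ we have $|\lambda^*|\le1$ on $\Lambda$. Bounds on $\gamma$ and $\gamma^*$ give a bound on the integer vector $a(\gamma)$, which proves discreteness.
\end{proof}

\section{Limit behavior of the reachable sets}\label{sec:limit}

In this section we fix a homomorphism $*:\Gamma\to\R^d$ with $|\lambda^*|\le1$ on $\Lambda$. We also fix a nondecreasing function $K(L)\ge1$, defined for $L\ge L_0\ge1$, such that
\begin{equation}\label{eq:K}
 \gamma\in\Gamma,\quad0<|\gamma|\le1/L\qquad\Longrightarrow\qquad|\gamma^*|\ge K(L).
\end{equation}
In the situation of Lemma~\ref{lm:star}, discreteness allows us to take $K(L)\to\infty$. Put
\[
 B(L)=1+\int_{L_0}^LK(x)^{-2}\D x .
\]
Fix even Schwartz probability densities $\kappa$ on $\R$ and $\psi$ on $\R^d$ whose Fourier transforms are supported in the open unit balls. For a function $w$ on $\R$, write $w_L(t)=w(t/L)/L$.

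\begin{lemma}\label{lm:averages}
Let $\Phi\in\PP$, $H=|\Phi|-\av{|\Phi|}$ and $L\ge L_0$.
\begin{enumerate}
\item[(i)] If $w$ is real, $|w(t)|\le A/(1+t^2)$, and $\hat w=0$ outside $[-1,1]$, then for all $t_0$
\[
 \Big|\int w_L(t-t_0)H(t)\D t\Big|\lesssim A\,K(L)^{-2}\av{|\Phi|}.
\]
\item[(ii)] If $I$ is an interval of length at most $L$, then $\big|\int_IH\big|\lesssim B(L)\av{|\Phi|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\R^d$ put $\Phi_y(t)=\sum a_\lambda e^{i(\lambda t+\lambda^*\cdot y)}$. This polynomial belongs to $\PP$ and is a translate of $\Phi$ on $\G$, so $\av{|\Phi_y|}=\av{|\Phi|}$. Let $w$ be as in (i), and let $\chi\in L_1(\R^d)$ satisfy $\hat\chi(\xi)=0$ for $|\xi|\ge K(L)$. We claim that
\begin{equation}\label{eq:exact}
 \iint w_L(t)\chi(y)|\Phi_y(t)|\D y\D t=\av{|\Phi|}\int w\int\chi .
\end{equation}
Indeed, replace $|\Phi|$ by an arbitrary continuous function on $\G$, evaluated at the character $\gamma\mapsto e^{i(\gamma t+\gamma^*\cdot y)}$. For the function $\theta(\gamma)$ with $\gamma\ne0$, both sides vanish by \eqref{eq:K}. For constants they agree. These functions span a dense subspace of $C(\G)$, which proves \eqref{eq:exact}.

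Take an even Schwartz function $\psi_0$ with $\hat\psi_0=1$ on the closed unit ball. Then
\begin{equation}\label{eq:reproduce}
 \Phi_y=\int\psi_0(y'-y)\Phi_{y'}\D y' .
\end{equation}
Put $\chi=\psi*(1+|y|)^{-d-1}$ and $w^0=\kappa*(1+t^2)^{-1}$. We have $|\psi_0|\lesssim\chi$ and $w^0\asymp(1+t^2)^{-1}$. Use \eqref{eq:reproduce} with $y=0$ and \eqref{eq:exact} with $L=L_0$. Since $\PP$ is shift invariant, we obtain
\begin{equation}\label{eq:rough}
 \int_{t_0}^{t_0+1}|\Psi|\lesssim\av{|\Psi|}\qquad(\Psi\in\PP,\ t_0\in\R).
\end{equation}
The second difference of $\psi_0$ with step $y$ has $L_1$ norm $O(|y|^2)$. So \eqref{eq:reproduce} also gives Bernstein's inequality
\begin{equation}\label{eq:bernstein}
 \av{|\Phi-2\Phi_y+\Phi_{2y}|}=\av{|\Phi_{-y}-2\Phi+\Phi_y|}\lesssim|y|^2\av{|\Phi|}.
\end{equation}

(i) We may assume that $t_0=0$. Adding and subtracting a multiple of $Aw^0$, we may also assume that $w\ge0$. By the triangle inequality,
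\[
 2|\Phi_y|-|\Phi_{2y}|-|\Phi-2\Phi_y+\Phi_{2y}|
 \le|\Phi|\le
 \tfrac12\big(|\Phi_y|+|\Phi_{-y}|+|\Phi_{-y}-2\Phi+\Phi_y|\big).
\]
Integrate this against $w_L(t)K^d\psi(Ky)$, where $K=K(L)$. By \eqref{eq:exact}, each of $|\Phi_{\pm y}|$ and $|\Phi_{2y}|$ integrates exactly to $\av{|\Phi|}\int w$. By \eqref{eq:rough} and \eqref{eq:bernstein}, the second differences contribute $O(AK^{-2}\av{|\Phi|})$.

(ii) We may take $I=[0,l]$, and by \eqref{eq:rough} we may assume that $l\ge L_0$. Put $L_j=2^jL_0$, choose $J$ with $L_J\le l<L_{J+1}$, and write
\[
 1_I=(1_I-1_I*\kappa_{L_0})+\sum_{j<J}1_I*(\kappa_{L_j}-\kappa_{L_{j+1}})+1_I*\kappa_{L_J}.
\]
We integrate each term against $H$, normalizing $\av{|\Phi|}=1$. The first term decays rapidly away from $0$ and $l$, so it contributes $O(1)$ by \eqref{eq:rough}. The $j$th term of the sum equals $L_j\big(w_{L_j}(t)-w_{L_j}(t-l)\big)$, where $w(t)=\int_{-\infty}^t(\kappa-\kappa_2)$ is a Schwartz function as in (i). It contributes $O(L_jK(L_j)^{-2})$. The last term is an integral of translates of $\kappa_{L_J}$ and contributes $O(L_JK(L_J)^{-2})$. Since $K$ is nondecreasing, the total is $O(B(L))$.
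\end{proof}

\begin{proposition}\label{prop:upper}
For $L_0\le L\le T$ we have
\[
 \eps_0(T)\lesssim\frac{B(T)}T,\qquad
 \eps(T)\lesssim\frac1{K(L)^2}+\frac{B(L)}T+\frac{L^2}{T^2}.
\]
\end{proposition}

\begin{proof}
The first estimate is Lemma~\ref{lm:averages}(ii). For the second, by Lemma~\ref{lm:growth} it suffices to bound $|s_T-s_\infty|$ when $\av{|\Phi|}+|\phi|=1$. Put $g(t,\tau)=|\Phi(t)+\phi\tau/T|$ and $M(\tau)=\av{g(\cdot,\tau)}$. For $b=0,1,2$ define
\[
 I_b=\int_0^T\!\!\int\kappa(x)\,g(t,t+bLx)\D x\D t,\qquad
 J_b=\int_0^T\!\!\int\kappa(x)\,M(t+bLx)\D x\D t .
\]
Then $I_0=Ts_T$ and $J_0=Ts_\infty$. Since $g$ is convex in $\tau$ and $\kappa$ is even,
\begin{equation}\label{eq:sandwich}
 2I_1-I_2\le I_0\le I_1 .
\end{equation}
The derivative of $x\mapsto\int_0^TM(t+x)\D t$ is $M(T+x)-M(x)$, which has Lipschitz constant at most $2/T$. As $\kappa$ is even, Taylor's formula gives $|J_b-J_0|\lesssim L^2/T$.

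For $b=1,2$ we have
\[
 I_b-J_b=\int_\R\Big(\int_0^T\kappa_{bL}(t-\tau)H_\tau(t)\D t\Big)\D\tau,\qquad H_\tau=g(\cdot,\tau)-M(\tau).
\]
Lemma~\ref{lm:averages} applies to $H_\tau$, because $\Phi+\phi\tau/T\in\PP$ for fixed $\tau$. Consider an interval of length at most $L$ whose distance from $\tau$ is $jL$, $j\ge0$. Part (ii) and integration by parts show that the integral of $\kappa_{bL}(t-\tau)H_\tau(t)$ over it is
\[
 O\big(B(L)L^{-1}(1+j)^{-5}M(\tau)\big).
\]
Let $\sigma L$ be the distance from $\tau$ to $\{0,T\}$, so that $M(\tau)\le2+\sigma$. For $\tau\notin[0,T]$, summing over such intervals shows that the inner integral is $O(B(L)L^{-1}(1+\sigma)^{-3})$. For $\tau\in[0,T]$, the inner integral differs by at most this amount from the integral over all of $\R$, which is $O(K(L)^{-2})$ by part (i). Therefore
\[
 |I_b-J_0|\lesssim TK(L)^{-2}+B(L)+L^2/T\qquad(b=1,2).
\]
By \eqref{eq:sandwich}, the same bound holds for $b=0$.
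\end{proof}

\section{Approximate reach time}\label{sec:time}

\begin{theorem}\label{thm:criterion}
For a string \eqref{eq:string} whose mass is not purely singular, the following are equivalent.
\begin{enumerate}
\item[(a)] $\eps(T)\to0$ as $T\to\infty$.
\item[(b)] The functions $T(z,f)$ and $\T(z,f)$ are finite on the same states, and their ratio tends to $1$ uniformly as the larger of them tends to infinity.
\item[(c)] $\limsup T(2z,4f)/T(z,f)\le2$ as $T(z,f)\to\infty$ over reachable states.
\item[(d)] The set $\Lambda+\Lambda=\{\pm\omega_i\pm\omega_j\}$ is uniformly discrete.
\end{enumerate}
If these conditions fail, then the upper limit in (c) is greater than $2.001$.
\end{theorem}

\begin{proof}
(d)$\Rightarrow$(a). Apply Lemma~\ref{lm:star} and Proposition~\ref{prop:upper} with $L=\sqrt T$. Here $K(L)\to\infty$ and $B(L)\le L$.

(a)$\Rightarrow$(b). Fix $\delta\in(0,1]$ and choose $T_\delta$ such that $\eps(T)\le\delta^2/8$ for $T\ge T_\delta$. For these $T$, Lemma~\ref{lm:growth} gives
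\[
 D(T)\subset\tilde D((1+\delta)T),\qquad
 \tilde D(T)\subset(1-\delta^2/8)\tilde D((1+\delta)T)\subset D((1+\delta)T).
\]
Thus $\T\le(1+\delta)\max\{T,T_\delta\}$ and $T\le(1+\delta)\max\{\T,T_\delta\}$ at every state.

(b)$\Rightarrow$(c). This follows from $\T(2z,4f)=2\T(z,f)$.

It remains to deduce (d) when the upper limit in (c) is at most $2.001$. Put $\delta=0.00051$. There is $T_0$ such that $(2z,4f)\in D(2(1+\delta)T)$ whenever $T(z,f)=T\in[T_0,\infty)$.

Fix $T\ge T_0$ and $\Phi\in\PP\setminus\{0\}$, and let $(z,f)$ maximize the functional $(\Phi,0)$ on $D(T)$. The maximum is $\int_0^T|\Phi|$. It is strictly increasing in $T$, so $T(z,f)=T$. Evaluating the functional at $(2z,4f)$, we get
\[
 2\int_0^T|\Phi|\le\int_0^{2T}|\Phi|+2\delta T\|\Phi\|_\infty .
\]
In other words, $\LL(|\Phi|)\le\delta\|\Phi\|_\infty$, where $\LL(g)=\frac1{2T}\big(\int_0^Tg-\int_T^{2T}g\big)$. The reflection $t\mapsto2T-t$ preserves $\PP$ and changes the sign of $\LL$. Hence
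\begin{equation}\label{eq:L}
 |\LL(|\Phi|)|\le\delta\|\Phi\|_\infty\qquad(\Phi\in\PP).
\end{equation}

We now pass from absolute values to products. For $|x|\le1$ we have $x^4+3=\int_{-1}^16c^2|x-c|\D c$. Since $\LL(1)=0$, estimate \eqref{eq:L} applied to $\Phi-c$ gives
\[
 |\LL(\Phi^4)|\le\delta\int_{-1}^16c^2(1+|c|)\D c=7\delta\qquad\text{if }\|\Phi\|_\infty\le1 .
\]
The product $x_1x_2x_3x_4$ is the average of $\frac{32}3\sigma_1\sigma_2\sigma_3\sigma_4\big(\frac14\sum\sigma_jx_j\big)^4$ over all signs $\sigma_j=\pm1$. Thus $|\LL(\Phi_1\Phi_2\Phi_3\Phi_4)|\le75\delta$ for any $\Phi_j\in\PP$ bounded by $1$.

Let $\gamma=\lambda_1+\dots+\lambda_4\in4\Lambda$. Expanding $e^{i\gamma t}=\prod(\cos\lambda_jt+i\sin\lambda_jt)$ into sixteen products, we obtain
\[
 |\LL(e^{i\gamma t})|\le1200\,\delta<2/\pi .
\]
If $0<|\gamma|\le\pi/T_0$, we may take $T=\pi/|\gamma|$, and then the left side equals $2/\pi$. So $4\Lambda=2\Lambda-2\Lambda$ contains no such $\gamma$, which is (d).
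\end{proof}

\begin{remark}
Rescaling the modes separately does not enlarge the class of strings. Suppose that \eqref{eq:shape} holds with $\eps\to0$ for some limit set and some positive diagonal scaling that multiplies $z_{\pm\lambda}$ by $c_\lambda(T)$. Compare the support functions at times $T$ and $2T$. The test function $\cos\lambda t$ shows that $2c_\lambda(2T)/c_\lambda(T)\to1$ uniformly in $\lambda$. Hence \eqref{eq:L} holds for large $T$ and all $\Phi$ with at most nine frequencies. Only such $\Phi$ were needed above, so (d) follows.
\end{remark}

\begin{corollary}\label{cor:smooth}
Let $m=\rho(x)\D x$, where $\rho$ is bounded away from zero and piecewise $C^1$, with finitely many pieces. Then the conditions of Theorem~\ref{thm:criterion} hold if and only if there are an integer $p\ge1$ and a number $\tau>0$ such that $\omega_{n+p}=\omega_n+\tau$ for all large $n$.
\end{corollary}

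\begin{proof}
If the spectrum is eventually periodic, then $2\Lambda$ lies in finitely many cosets of $\tau\Z$, so (d) holds.

Conversely, assume (d). For the solution of $-e''=\omega^2\rho e$ with $e(0)=1$ and $e'(0)=0$, define the Pr\"ufer angle by $\tan\vartheta=-e'/(\omega\sqrt\rho\,e)$ and $\vartheta(0)=0$. On each smooth piece,
\[
 \vartheta'=\omega\sqrt\rho-\frac{\rho'}{4\rho}\sin2\vartheta .
\]
At a jump of $\rho$, the angle stays in its quadrant and $\tan\vartheta$ is multiplied by a fixed positive number. By Sturm's oscillation theorem, $\vartheta(\pi)=\pi n$ for $\omega=\omega_n$.

The integral of the oscillating term over each piece tends to zero as $\omega\to\infty$. Let $\Theta(\omega)$ be the final angle obtained by dropping that term. Then $\Theta(\omega_n)=\pi n+o(1)$. Let $\ell_1,\dots,\ell_J$ be the integrals of $\sqrt\rho$ over the successive pieces of $[0,\pi]$. We have $\Theta'\ge\ell_J$, and $\Theta(\omega)-\omega\sum\ell_j$ is a continuous function of the numbers $\omega\ell_j$ modulo $\pi$.

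Given $\delta>0$, Dirichlet's approximation theorem therefore provides $\tau'>0$ and $p\ge1$ such that $|\Theta(\omega+\tau')-\Theta(\omega)-\pi p|<\delta$ for all $\omega$. So $|\omega_{n+p}-\omega_n-\tau'|<2\delta/\ell_J$ for large $n$. The differences $\omega_{n+p}-\omega_n$ lie in $2\Lambda$. If $\delta$ is small enough, (d) forces them to be equal for all large $n$.
\end{proof}

\section{Lower estimate of the error}\label{sec:rank}

Define the \emph{essential rank} of $\Lambda$ as the least rank of a subgroup of $\R$ that covers $\Lambda$ with finitely many cosets. It equals $1$ for eventually periodic spectra. Under condition (d) it is finite by Lemma~\ref{lm:star}.

\begin{theorem}\label{thm:rank}
Suppose that a string satisfies the conditions of Theorem~\ref{thm:criterion} and its spectrum has essential rank $r\ge2$. Then
\[
 \eps(T)\ge\eps_0(T)\gtrsim T^{-2/(r-1)}\qquad(T\ge1).
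\]
In particular, the rate $O(1/T)$ is impossible for $r\ge4$.
\end{theorem}

\begin{proof}
We find four frequencies in $\Lambda$ that together detect a very small element of $\Gamma$.

Take $*$ from Lemma~\ref{lm:star}, and let $E$ be the connected component of zero in the closure of $\Gamma^*$. Then $E$ is a linear subspace, and the image of $\Gamma^*$ in $\R^d/E$ is discrete. Put $\Gamma_0=\{\gamma:\gamma^*\in E\}$. The group $\Gamma_0^*$ is dense in $E$. Since $\Lambda^*$ is bounded, $\Lambda$ lies in finitely many cosets of $\Gamma_0$, so $\Gamma_0$ has rank at least $r$. Also $E\ne0$, since otherwise $\Gamma_0$ would be discrete in $\R$.

Fix $r$ independent elements of $\Gamma_0$. For an integer $k\ge1$, their $(k+1)^r$ combinations with coefficients in $\{0,\dots,k\}$ lie in an interval of length $O(k)$. The box principle gives $\gamma\in\Gamma_0$ with
\begin{equation}\label{eq:box}
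 0<\gamma\le c_1k^{1-r},\qquad|\gamma^*|\le c_1k,
\end{equation}
where $c_1$ is an integer independent of $k$.

Let $Q$ be a large integer, to be chosen independently of $k$, and put $N=2c_1Qk$. The group $\Gamma_0\cap\Q\gamma$ is cyclic, so its image is nowhere dense in $E$. Hence we can choose $\eta\in\Gamma_0\setminus\Q\gamma$ with $\eta^*$ so close to $\gamma^*/N$ that
\[
 \zeta:=\gamma-N\eta\qquad\text{satisfies}\qquad|\eta^*|\le1/Q,\quad|\zeta^*|\le1/Q .
\]
The numbers $\eta$ and $\zeta$ are rationally independent.

The set $\Lambda'=\{x\in\Gamma:|x^*|\le3\}$ is uniformly discrete. For $\lambda\in\Lambda\cap[-R,R]$ and $0\le i,j<Q$, the point $\lambda-i\eta-j\zeta$ lies in $\Lambda'\cap[-2R,2R]$ once $R$ is large. There are $\gtrsim RQ^2$ such triples $(\lambda,i,j)$ and $O(R)$ possible points. So for some $x$ we have $x+i\eta+j\zeta\in\Lambda$ for at least $cQ^2$ pairs $(i,j)$, where $c>0$ depends on neither $Q$ nor $k$.

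A subset of the $Q\times Q$ grid that does not contain the four corners of an axis-parallel rectangle has $O(Q^{3/2})$ points \cite{KST}. Fixing $Q$ large enough, we obtain $\lambda\in\Lambda$ and $1\le p,q<Q$ such that all four frequencies of
\[
 \Psi(t)=e^{i\lambda t}(1+e^{ip\eta t})(1+e^{iq\zeta t})
\]
belong to $\Lambda$. Since $|\Psi|=\frac14\int_0^{2\pi}|\operatorname{Re}(e^{i\alpha}\Psi)|\D\alpha$, for every $t_0$ we have
\[
 \Big|\frac1T\int_0^T|\Psi(t_0+t)|\D t-\av{|\Psi|}\Big|\le4\eps_0(T).
\]
Put $\nu=pq\gamma=qN\cdot p\eta+p\cdot q\zeta$. Averaging in $t_0$ against $e^{-i\nu t_0}$ gives
\[
 \big|\av{|\Psi|e^{-i\nu t}}\big|\cdot\Big|\frac1T\int_0^Te^{i\nu t}\D t\Big|\le4\eps_0(T).
\]
The $j$th Fourier coefficient of $|1+e^{ix}|$ has modulus $4/(\pi|4j^2-1|)$. By the independence of $\eta$ and $\zeta$, the first factor equals
\[
 \frac{16}{\pi^2(4q^2N^2-1)(4p^2-1)}\gtrsim k^{-2}.
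\]
By \eqref{eq:box} we can choose $k\asymp T^{1/(r-1)}$ so that $\nu T\le1$. The second factor is then at least $1/2$.
\end{proof}

\section{Strings tuned to number fields}\label{sec:fields}

Let $\F\subset\R$ be a number field of degree $r\ge2$, with ring of integers $\OO$. For $\gamma\in\OO$, let $\gamma^*\in\R^{r-1}$ list the images of $\gamma$ under the other embeddings, each complex conjugate pair giving two real coordinates. We use three standard facts. The pairs $(\gamma,\gamma^*)$ form a lattice in $\R^r$. The group $\OO^*$ is dense in $\R^{r-1}$. The norm of $\gamma\ne0$ is a nonzero integer, so
\begin{equation}\label{eq:norm}
 |\gamma|\,|\gamma^*|^{r-1}\ge1 .
\end{equation}
The sets $\Lambda_a=\{\gamma\in\OO:|\gamma^*|\le a\}$ are Meyer's algebraic quasicrystals \cite{M72}. We call a string \emph{tuned to $\F$} if $\Lambda_a\subset\Lambda\subset\Lambda_b$ for some $0<a\le b$.

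Such a string satisfies (d) by \eqref{eq:norm}, and its essential rank is $r$. Indeed, suppose that $n$ cosets of a group $\Gamma'$ cover $\Lambda$. If $\eta\in\Lambda_{a/n}$, then two of the points $0,\eta,\dots,n\eta$ lie in the same coset, so $\eta\in\Q\Gamma'$. These elements $\eta$ generate $\OO$, because $\OO^*$ is dense. In particular, the spectrum is not eventually periodic.

\begin{proposition}
For every real number field $\F$ of degree $r\ge2$ there is a string \eqref{eq:string} tuned to $\F$.
\end{proposition}

\begin{proof}
We use the following part of Krein's inverse spectral theory. Let $0<\omega_1<\omega_2<\dots$ satisfy $\sum\omega_n^{-2}<\infty$, put $W(\xi)=\prod(1-\xi/\omega_n^2)$, and suppose that
\begin{equation}\label{eq:finite}
 \sum_n\omega_n^{-4}|W'(\omega_n^2)|^{-1}<\infty .
\end{equation}
Then the $\omega_n$ are exactly the frequencies of a string on $(0,1)$ with fixed ends and finite mass $\tilde m$. This is \cite[Theorem~4.1, Corollary~4.2 and the paragraph after it]{Ec}, with norming constants $|W'(\omega_n^2)|$.

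To obtain free ends, pass to the dual string. Its mass $m$ is the image of Lebesgue measure on $(0,1)$ under $x\mapsto\tilde m((0,x))$. With free ends it has the frequencies $0,\omega_1,\omega_2,\dots$. Indeed, successive approximation shows that the squared nonzero frequencies of both strings are the zeros of
\[
 \sum_{k\ge0}(-\xi)^k\int_{0<x_0\le y_1<x_1\le\dots\le y_k<x_k<1}
 \D x_0\cdots\D x_k\D\tilde m(y_1)\cdots\D\tilde m(y_k).
\]
Stretch the dual string to $[0,\pi]$, divide its mass by the stretching factor, and reflect it. This gives a closed string whose even modes have the same frequencies. If $\omega_n=O(n)$, its mass is not purely singular by \eqref{eq:krein}, which holds for every finite mass.

It remains to choose the frequencies. Let $q\ge1$ be an integer bounding the number of points of $\Lambda_1$ in any unit interval. Some $\Lambda_{b_0}$ has bounded gaps, and $\OO$ is dense in $\R$. Hence for large $b$ the set $\Lambda_b$ has at least $q$ points in every unit interval. Choose $\omega_1<\omega_2<\dots$ in $\Lambda_b$, including all positive points of $\Lambda_1$, with exactly $q$ points in each interval $(j,j+1]$, $j\ge0$.

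The numbers $x_n=q\omega_n$ are uniformly discrete and satisfy $x_n=n+O(1)$. Compare the products
\[
 \omega_n^2|W'(\omega_n^2)|=\prod_{j\ne n}\frac{|x_j-x_n|(x_j+x_n)}{x_j^2}
 \qquad\text{and}\qquad
 \prod_{j\ne n}\frac{|j-n|(j+n)}{j^2}=\frac12 .
\]
The ratio of their $j$th factors is $\exp O(1/|j-n|+1/j)$. For large $n$, the factors with $j>n^2$ contribute $\exp O(1)$ to each product. Therefore $|W'(\omega_n^2)|\gtrsim n^{-c}$ for some $c$.

Now adjoin finitely many further positive elements of $\OO$ to the sequence, and enlarge $b$ accordingly. This multiplies $W$ by a polynomial of arbitrarily high degree, so we can ensure \eqref{eq:finite}.
\end{proof}

\begin{theorem}\label{thm:fields}
Let a string be tuned to a real number field of degree $r\ge2$. Then for large $T$
\begin{equation}\label{eq:rate}
 T^{-2/r}(\log T)^{-2}\lesssim\eps(T)\lesssim T^{-2/r}.
\end{equation}
In particular, $\eps(T)=O(1/T)$ if and only if $r=2$. When the final position is free,
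\[
 T^{-1}\lesssim\eps_0(T)\lesssim T^{-1}\log T\quad(r=3),\qquad
 \eps_0(T)\asymp T^{-2/(r-1)}\quad(r\ge4).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:norm}, Section~\ref{sec:limit} applies to the map $\gamma\mapsto\gamma^*/b$ with $K(L)=L^{1/(r-1)}/b$. The function $B(L)$ is $O(1)$ for $r=2$, $O(\log L)$ for $r=3$, and $O(L^{1-2/(r-1)})$ for $r\ge4$. Proposition~\ref{prop:upper} with $L=T^{1-1/r}$ gives all the upper bounds. Theorem~\ref{thm:rank} gives the lower bounds for $\eps_0$.

For the lower bound in \eqref{eq:rate}, we build a polynomial $\Phi$ that resonates with the linear term of the support function. Put
\[
 n=\big\lceil(\log T)^{r/(r-1)}\big\rceil,\qquad l=\big\lceil(T/n)^{1/r}\big\rceil .
\]
The box principle, as in \eqref{eq:box}, together with \eqref{eq:norm} gives a positive $\gamma\in\OO$ with $\gamma\asymp l^{1-r}$ and $|\gamma^*|\lesssim l$. Let $k=c_2nl$ and $\phi=\gamma T/k$, where $c_2$ is a sufficiently large fixed integer. Then
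\[
 |\gamma^*|/k<a/n,\qquad1\lesssim\phi\le1,\qquad k\asymp T^{1/r}\log T .
\]
As in the proof of Theorem~\ref{thm:rank}, we can write $\gamma=k\eta+\zeta$ with rationally independent $\eta,\zeta\in\Lambda_{a/n}$.

Take the $2\pi$-periodic function equal to $x$ on $(-\pi,\pi)$, and let $P$ be its convolution with the probability density proportional to $\cos^{2n}(x/2)$. Then $P$ is a nonconstant real trigonometric polynomial of degree at most $n$, and $|P|\le\pi$. For each fixed $x\in(-\pi,\pi)$, the difference $P(x)-x$ is exponentially small in $n$. Since $n/\log k\to\infty$,
\begin{equation}\label{eq:saw}
 k\big(P(x)-x\big)\to0\qquad\text{as }T\to\infty .
\end{equation}

The polynomial $\Phi(t)=P(\eta t)+P(\zeta t)/k$ has its frequencies in $\Lambda_a$, so it belongs to $\PP$. The function $t_0\mapsto s_T(\Phi(t_0+\cdot),-\phi)$ differs from a constant by $O(\eps(T))$. Average it against $e^{-i\gamma t_0}$ and substitute $c=\phi t/T$. Since $\gamma T=k\phi$, we obtain $|Z|\lesssim\eps(T)$, where
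\[
 Z=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi e^{-i(kx+x')}\int_0^\phi|G-c|\,e^{ikc}\D c\D x\D x',
 \qquad G=P(x)+P(x')/k .
\]
For $G\ne0,\phi$, two integrations by parts give
\[
 \int_0^\phi|G-c|\,e^{ikc}\D c=
 \left[\frac{|G-c|}{ik}e^{ikc}+\frac{\sign(c-G)}{k^2}e^{ikc}\right]_{c=0}^{c=\phi}
 -\frac2{k^2}\,1_{\{0<G<\phi\}}e^{ikG}.
\]

First consider the bracket. For fixed $x'$ and $c$, the function $G-c$ has at most $2n$ zeros in $x$. So the $k$th Fourier coefficient of $\sign(c-G)$ is $O(n/k)$. Since $|P'|\le\pi n$ and $|P''|\le\pi n^2$, the derivative of $|G-c|$ has total variation $O(n^2)$. So the $k$th coefficient of $|G-c|$ is $O(n^2/k^2)$. The bracket thus contributes $O(n^2/k^3)=o(k^{-2})$ to $Z$.

In the remaining term, the total phase is
\[
 kG-kx-x'=k\big(P(x)-x\big)+\big(P(x')-x'\big).
\]
By \eqref{eq:saw}, both this phase and $G-x$ tend to zero almost everywhere. Hence
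\[
 Z=-\frac2{k^2}\Big(\frac\phi{2\pi}+o(1)\Big).
\]
As $\phi\gtrsim1$, we conclude that $\eps(T)\gtrsim k^{-2}\asymp T^{-2/r}(\log T)^{-2}$.
\end{proof}

\begin{remark}
The bound for $\eps_0$ in Theorem~\ref{thm:rank} is therefore attained for every $r\ge4$. For tuned strings with $r\ge3$, prescribing the single coordinate $f$ lowers the exponent from $2/(r-1)$ to $2/r$. We have not determined the exact logarithmic factors in \eqref{eq:rate}, or in the estimate of $\eps_0$ for $r=3$.
\end{remark}

\end{document}
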